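# The Choice of Index in Rectangular Subdivision through the Linear Programming Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study rectangular branch and bound for separable concave programming when every cut passes through an optimal vertex of the linear relaxation and no range reduction is used. We ask whether any variable with a positive relaxation error may be cut. A quadratic problem in four variables shows that the largest distance rule, the longest edge rule and the cyclic rule can all fail to converge. For a rational constraint matrix of rank at least three, all index rules converge on all problems with rational constraints if and only if the matrix is totally unimodular up to row operations and column scaling. Randomization has a sharp threshold. If the index of ω-subdivision is used independently with probability λ at each node, then almost sure termination for every problem, every positive tolerance and every choice of the other indices holds exactly when λ ≥ 1/2. With a uniformly random index, the probability of running forever can be arbitrarily close to one.

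*Mathematics subject classification:* 65K05, 90C26, 90C57.
*Key words:* Branch and bound, Separable concave programming, Largest distance bisection, Normal subdivision, Regular matroid, Random branching.

## 1. Introduction

Rectangular branch and bound is one of the oldest methods of global optimization. Its basic application is the separable concave program

$$\max\Big\{f(x)=\sum_{i=1}^n f_i(x_i)\ \Big|\ x\in V,\ l\le x\le u\Big\},\qquad(\mathbf{SCP})$$

where $V$ is a polyhedron and the functions $f_i:\mathbb R\to\mathbb R$ are convex. On each rectangle the $f_i$ are replaced by their secants, a linear program is solved, and one edge is cut.

The method goes back to Falk and Soland [4]. In ω-subdivision the cut passes through the solution $\bar x$ of the linear program, in the variable with the largest error at $\bar x$. This process is normal, and hence convergent (see [6]). Strategies that mix ω-subdivision with bisection were studied by Tuy [12], and finite variants were given by Soland [10] and by Shectman and Sahinidis [9]. General solvers allow many ways of selecting the variable, including learned ones [2], and usually protect convergence by keeping the cut away from the ends of the edge (see [1], [11]).

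Xue, Xu and Xu [13] introduced the largest distance bisection (**LDB**). Its first variant keeps the cut at $\bar x$ but selects the variable with the largest error over the *whole edge*. The index is thereby separated from the point, which suggests a question: *if the cut passes through $\bar x$, does convergence depend on the index at all?* In bounded integer programming any fractional variable will do, and the choice affects only the size of the tree (see [3]). We know of no earlier answer for (SCP).

We obtain three answers for the unprotected method, allowing only variables with positive error at $\bar x$ to be cut.

* The first variant of LDB is not normal, and neither are the longest edge rule and the cyclic rule (Theorem 3.1). This corrects [13, Theorem 3.5] for that variant. The second variant, which cuts at the point of largest distance, is not affected.
* Among rational matrices of rank at least three, those for which every index rule converges on all problems with rational constraints are exactly the representations of regular matroids (Theorem 3.3). Sufficiency is the standard integrality argument. The new part is necessity.
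* Using the ω-index with probability λ guarantees almost sure termination for positive tolerances, whatever is done at the other nodes, if and only if λ ≥ 1/2. A uniformly random index does not guarantee it (Theorems 4.1 and 4.3).

The negative results resemble the nontermination of arbitrary augmenting paths found by Ford and Fulkerson [5], but they need no irrational data. In all of them the linear programs along the infinite branches have unique solutions, so the choice of solver is irrelevant.

Section 2 states the algorithm and the rules. Section 3 treats deterministic rules, Section 4 treats randomized rules, and Section 5 concludes.

## 2. The Branch and Bound Algorithm

For a rectangle $S$, let $g_i$ be the secant of $f_i$ over the $i$th edge, and put $g(x)=\sum_i g_i(x_i)$. Let $e_i=g_i-f_i$, and let $d_i$ be the maximum of $e_i$ on that edge. If $V\cap S\neq\emptyset$, let $\bar x$ be an optimal vertex of

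$$\max\{g(x)\mid x\in V\cap S\}.\tag{2.1}$$

We call $g(\bar x)$ the *bound* of $S$, and we write $f^*$ for the optimal value of (SCP).

An index $i$ is *admissible* if $e_i(\bar x_i)>0$. Equivalently, $\bar x_i$ is interior to the edge and $f_i$ is not affine on it. An *index rule* selects an admissible index whenever one exists. It may use the data and the path from the root.

**Algorithm 1.**

**Step 0.** *Choose $\epsilon\ge0$. Put $[l,u]$ on a list and set $\tilde f=-\infty$.*

**Step 1.** *Stop if the list is empty. Otherwise remove any rectangle $S$ from it. If $V\cap S=\emptyset$, repeat this step.*

**Step 2.** *Solve (2.1) and set $\tilde f=\max\{\tilde f,f(\bar x)\}$. If $g(\bar x)\le\tilde f+\epsilon$, go to Step 1.*

**Step 3.** *Obtain $s$ from the index rule. Cut $S$ along $x_s=\bar x_s$, put both children on the list, and go to Step 1.*

An infinite branch whose bounds all exceed $f^*+\epsilon$ prevents termination. This is so for every order of processing, and even if $f^*$ is known in advance.

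**Definition 2.1.** *The full tree of a rule is obtained by cutting every feasible rectangle that has an admissible index, without deletion by bounds. The rule is normal on a problem if $g(\bar x)-f(\bar x)\to0$ along every infinite branch of the full tree (see [6], [13]).*

We consider the following rules, each restricted to admissible indices.

* The **ω-rule** maximizes $e_i(\bar x_i)$.
* The **LDB rule** maximizes $d_i$.
* The **longest edge rule** maximizes the length of the edge.
* The **cyclic rule** takes the first index after the one used at the parent, in cyclic order. At the root it starts from 1.
* The **uniform rule** draws an index uniformly, independently at each node.

Admissibility is not required in [13], and without it the method can fail at once. Take $f=x_1^2+x_2^2$ on $[0,2]\times[0,1]$ with $V=\{x_2=1/2\}$. Then $d_1>d_2$ and $\bar x_1=2$, so the cut reproduces the rectangle. Our definitions exclude this trivial failure.

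## 3. Deterministic Index Rules

**A quadratic problem in four variables**

Let $L=(110,100,110,100)$. For $x\in\mathbb R^4$ put
$$\sigma=(x_2+x_4)/150,\qquad y_i=x_i-L_i\sigma,$$
so that $y_2+y_4=-50\sigma$. Define $V$ by

$$\begin{gathered}\sigma\le1,\quad y_3\le2y_1,\quad y_1\le2y_3,\quad y_1+y_3\le6\sigma,\\ y_2\le2(y_3-y_1),\quad y_4\le2(y_1-y_3).\end{gathered}\tag{3.1}$$

Take $l=0$, $u=(114,108,112,104)$ and

$$f(x)=\sum_{i=1}^4x_i(x_i-L_i)+2x_2+2x_4.\tag{3.2}$$

**Theorem 3.1.** *Problem (3.1)–(3.2) has $f^*=0$. The LDB rule, the longest edge rule and the cyclic rule all generate an infinite branch whose bounds exceed $300$. Moreover, $f(\bar x)<-1000$ at every feasible node of their full trees. Hence these rules are not normal, and for $\epsilon\le300$ Algorithm 1 neither terminates nor finds a point within $1000$ of the optimal value.*

*Proof.* The set $V$ is a pyramid with apex $0$ and base $V\cap\{\sigma=1\}$. The base has six vertices. At each of them $(y_1,y_3)$ is $(0,0)$, $(2,4)$ or $(4,2)$, and one of the last two inequalities in (3.1) is tight. The values of $f$ at these vertices are $-2200$, $-1888$ and $-1088$. Since $f(0)=0$, convexity gives

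$$f(x)\le-1088\,\sigma\qquad(x\in V).\tag{3.3}$$

In particular $f^*=0$.

Consider the rectangle with lower corner $0$ and upper corner $L+t(\beta,8,2,4)$, where $0<t\le1$ and $\beta\in\{4,1\}$. The root has $t=1$ and $\beta=4$. On this rectangle
$$g(x)=300\sigma+t(\beta x_1+8x_2+2x_3+4x_4),$$
and the expression in parentheses equals

$$\Big(6+\frac\beta2\Big)x_3+(560+55\beta)\sigma-(8-\beta)\Big(y_1-\frac{y_3}2\Big)-4\big(2(y_3-y_1)-y_2\big).$$

The two subtracted terms are nonnegative on $V$. They vanish, and $x_3$ and $\sigma$ reach their upper bounds, only at the feasible point

$$\bar x=(110+t,\ 100+2t,\ 110+2t,\ 50-2t).$$

This point is therefore the unique solution of (2.1), and $g(\bar x)>300$.

Each $d_i$ is a quarter of the squared edge length, so the LDB rule and the longest edge rule agree. For $\beta=4$ the admissible indices are $1,2,4$, and these rules select $1$. The lower child is the rectangle with $\beta=1$. There the admissible indices are $2,4$, and the rules select $2$. The next lower child has upper corner $L+\frac t2(2,4,4,8)$.

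The map $x\mapsto(x_3,x_4,x_1,x_2)$ preserves $V$ and $f$. It takes this last rectangle to the one with parameters $t/2$ and $\beta=4$. By induction the branch is infinite. Its indices are $1,2,3,4,1,2,\ldots$, so the cyclic rule generates it too.

On this branch $\bar x$ has $\sigma=1$. Every other rectangle lies in an upper child of a rectangle on the branch, where $x_i>L_i$ for some $i$. By (3.1), $y_i\le4\sigma$, so $x_i\le(L_i+4)\sigma$ and $\sigma>25/26$. Now (3.3) gives $f<-1000$. ∎

**The matrices for which the index does not matter**

We use three classical facts from [7, Chapter 6]. A matroid is binary if and only if it has no $U_{2,4}$ minor (Tutte). A binary matroid that is representable over $\mathbb Q$ is regular, that is, it has a totally unimodular representation (Tutte). Two representations of a binary matroid over one field differ by row operations and column scaling (Brylawski and Lucas).

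Call a rational $m\times n$ matrix $A$ of rank $m$ *regular* if $A=GU\Delta$, where $U$ is totally unimodular, $G$ and $\Delta$ are rational and nonsingular, and $\Delta$ is diagonal. By these facts, the column matroid of any other such matrix has a $U_{2,4}$ minor.

**Lemma 3.2.** *Suppose $A$ is not regular. After the variables are renumbered and multiplied by nonzero rationals, the indices split as $\{1,2,3,4\}\cup C\cup D$ with the following properties. The set $C$ indexes $m-2$ independent columns, and the columns outside $D$ have rank $m$. The space $W=\{x\mid Ax=0,\ x_D=0\}$ is a plane with coordinates $x_1,x_2$, on which*

$$x_3=x_1+x_2,\qquad x_4=x_1+\rho x_2\tag{3.4}$$

*for a rational $\rho\in(0,1)$.*

*Proof.* Obtain the $U_{2,4}$ minor by contracting an independent set $C$ and deleting a coindependent set $D$, as is always possible [7, Chapter 3]. Then $|C|=m-2$ and $\dim W=2$. Since $U_{2,4}$ is self-dual, the four remaining coordinates are pairwise independent linear forms on $W$.

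Their zero lines divide $W$ into eight sectors. Choose one, number the forms so that $x_1=0$ and $x_2=0$ bound it, and change signs so that all four forms are nonnegative on it. Then $x_3$ and $x_4$ are nonproportional positive combinations of $x_1$ and $x_2$. Scaling, and exchanging $1$ and $2$ if necessary, gives (3.4). ∎

**Theorem 3.3.** *Let $A$ be a rational $m\times n$ matrix of rank $m$. Consider all problems (SCP) with $V=\{x\mid Ax=b\}$, rational $b,l,u$, and convex $f_i$. The following are equivalent.*

*(a) $A$ is regular.*

*(b) On every such problem, every index rule has a finite full tree.*

*(c) On every such problem, the LDB rule has a finite full tree.*

*(d) On every such problem, the ω-rule has a finite full tree.*

*If $m\ge3$, they are also equivalent to each of the following.*

*(e) On every such problem, every index rule is normal.*

*(f) On every such problem, Algorithm 1 terminates for every index rule and every $\epsilon>0$.*

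*Proof.* Assume (a). In the variables $Q\Delta x$, for a suitable positive integer $Q$, the equations have matrix $U$ and an integral right-hand side, and the root rectangle has integral corners. By the Hoffman–Kruskal theorem [8], $\bar x$ is integral whenever the corners are. Thus all rectangles have integral corners, and every cut lowers the sum of the edge lengths by at least one. This proves (b), which implies (c)–(f).

Now suppose that $A$ is not regular. Rescaling variables does not affect $d_i$ or $e_i(\bar x_i)$, so we may use the coordinates of Lemma 3.2. Take $b=0$, fix a rational $K$ with $K(\rho-\rho^4)>\rho^{-4}$, and write $x_+=\max\{x,0\}$. Put

$$f_1=\rho^{-2}x_1^4,\quad f_2=x_2^4,\quad f_3=K(x_3)_+^4,\quad f_4=K(x_4)_+^4.$$

These four variables have lower bounds $(0,0,-1,-1)$ and upper bounds $t_0(1,1/\rho,1,1)$, where $t_0>0$ is a small rational.

For $j\in D$ take the edge $[0,1]$ and $f_j=-Mx_j$. The equations determine $x_C$ from the other variables. We may therefore choose an integer $r$ so large that the preceding bounds imply $|x_j|\le r/2$ for $j\in C$. For these $j$ take the edge $[-r,r]$ and, for now, $f_j=0$.

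First impose $x_D=0$. Consider the four rectangles in Table 1, for $0<t\le t_0$. In the $(x_1,x_2)$-plane each feasible set is a triangle with vertices $0$, $tP$ and $tP'$. The secants of $f_1$ and $f_2$ have slopes $\rho^{-2}u_1^3$ and $u_2^3$, where $u$ now denotes the current upper corner.

Table 1. One period of the infinite branch

| $(u_1,u_2,u_3,u_4)/t$ | $P$ | $P'$ | $(g_1+g_2)/t^4$ at $tP,\ tP'$ | $\bar x$ | Admissible | Cut |
|---|---|---|---|---|---|---|
| $(1,1/\rho,1,1)$ | $(1,0)$ | $(0,1)$ | $\rho^{-2},\ \rho^{-3}$ | $tP'$ | 2, 4 | 4 |
| $(1,1/\rho,1,\rho)$ | $(\rho,0)$ | $(0,1)$ | $\rho^{-1},\ \rho^{-3}$ | $tP'$ | 2 | 2 |
| $(1,1,1,\rho)$ | $(\rho,0)$ | $(0,1)$ | $\rho^{-1},\ 1$ | $tP$ | 1, 3 | 3 |
| $(1,1,\rho,\rho)$ | $(\rho,0)$ | $(0,\rho)$ | $\rho^{-1},\ \rho$ | $tP$ | 1 | 1 |

The slopes of $g_3$ and $g_4$ lie in $[0,Kt^4]$, so $g_3+g_4$ varies by at most $2Kt^5$ on each triangle. For small $t_0$, the listed $\bar x$ is therefore the unique optimum.

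It remains the unique optimum when $x_D$ is released, provided $M$ is large. Indeed, the restricted program has an optimal multiplier $\pi=A_B^{-T}\nabla_Bg$ for some basis $B$ disjoint from $D$. These multipliers are bounded independently of $t$ and $M$. If $M>|\pi^TA_j|$ for all of them and all $j\in D$, then the variables in $D$ have negative reduced costs and vanish at every optimum.

In rows one and three, the variable to be cut has error
$$Kt^4\Big(\frac{1+\rho t}{1+t}-\rho^4\Big)\ge K(\rho-\rho^4)t^4>\rho^{-4}t^4$$
at $\bar x$. The other admissible variable has $d_i\le\rho^{-4}t^4$. Hence both the LDB rule and the ω-rule make the listed cuts. The lower child of each row is the next row, and the lower child of the last row is the first row with $\rho t$ in place of $t$. Thus (c) and (d) fail, and so does (b).

If $m\ge3$, then $C\neq\emptyset$. Replace $f_j$ by $x_j^2-r^2$ for $j\in C$. The secants of these functions are still zero. The rule that prefers the indices $4,3,2,1$, in this order, to all others follows the same branch, and all bounds on it are nonnegative. But $f_j\le-3r^2/4$ at every feasible point, so $f^*<-1$ for large $r$. Thus (e) and (f) fail. ∎

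## 4. Randomized Index Rules

The *λ-mixture* of an index rule tosses an independent coin at every node. With probability λ it uses the ω-rule, and otherwise it uses the given rule.

**Theorem 4.1.** *If $\lambda\ge1/2$ and $\epsilon>0$, then Algorithm 1 with the λ-mixture of any index rule terminates almost surely on every problem (SCP).*

*Proof.* Let $\Lambda>0$ be a common Lipschitz constant of the $f_i$ on the root edges. At a node that is cut, the ω-index has $e_s(\bar x_s)>\epsilon/n$. So $\bar x_s$ is at distance at least $\epsilon/(2n\Lambda)$ from both ends of its edge. Hence there is a number $k_0$ such that no branch contains more than $k_0$ cuts by the ω-rule.

Attach the coins to the complete infinite binary tree. Let $\mathcal T_k$ consist of the nodes with at most $k$ strict ancestors whose coins select the ω-rule. Then $\mathcal T_0$ is a Galton–Watson tree with $0$ or $2$ children per node and mean $2(1-\lambda)\le1$. It is almost surely finite. The tree $\mathcal T_{k+1}$ is obtained by attaching two independent copies of $\mathcal T_0$ to each leaf of $\mathcal T_k$. So $\mathcal T_{k_0}$ is almost surely finite, and it contains the tree of the algorithm. ∎

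One might expect any $\lambda>0$ to suffice, since each fixed branch almost surely meets the ω-rule infinitely often. However, a tree can have uncountably many branches. We construct a problem with a subtree in which the bounds never approach $f^*$ and nearly every cut has both children in the subtree.

**The construction**

Fix integers $R\ge2$ and $N\ge1$. Put
$$q=2^R,\qquad\delta=\frac{q-1}{q^2},\qquad\alpha=\frac{N+3}{\delta},\qquad\tau_j=1-j\delta\quad(0\le j\le q).$$
Then $\tau_q=1/q$ and $\alpha>Nq$. Let $\theta_0,\ldots,\theta_{q-2}$ be the fractions $\frac12,\frac14,\frac34,\frac18,\ldots,\frac{q-1}q$, listed by increasing denominator.

The variables are $x=(h,v)$, where $h=(h_0,\ldots,h_{q-1})$. The vector $v$ consists of $c_0,c_1$ and $N$ blocks $(z_i,p_i,\eta_{i,0},\eta_{i,1})$. The subscript $j$ is read modulo $q$ in $h_j$, and modulo $2$ in $c_j$ and $\eta_{i,j}$.

Each group has its own role. The edges of the $z_i$ are halved repeatedly, the $p_i$ record their positions, and $c_0,c_1$ record their scale. The $h_j$ make the linear program carry out $q$ instructions in turn. The $\eta_{i,j}$ cancel the dependence of the secant slopes on position.

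Define the concave piecewise linear functions

$$\varphi_j(z,p,c)=2p-|z-p+\theta_jc/\tau_j|\quad(0\le j\le q-2),\qquad\varphi_{q-1}(z,p,c)=2z-|p-z|,$$

and, for $0\le j<q$,

$$m_j(v)=\alpha c_j-\Big|c_{j+1}-\frac{\tau_{j+1}}{\tau_j}c_j\Big|+\sum_{i=1}^N\Big(\varphi_j(z_i,p_i,c_j)-|\eta_{i,j}-p_i-\alpha c_j|\Big).$$

The polyhedron $V$ is given by

$$2z_i+p_i+\eta_{i,0}+\eta_{i,1}=0\qquad(1\le i\le N),\tag{4.1}$$

$$\sum_jh_j=\tfrac32-q,\qquad h_j\le\kappa\,m_j(v)\quad(0\le j<q),\tag{4.2}$$

and the objective is

$$f=\sum_jh_j(h_j+1)+a\Big[c_0^2+c_1^2+\sum_i\big(z_i^2+p_i^2+5(\eta_{i,0})_+^2+5(\eta_{i,1})_+^2\big)\Big].\tag{4.3}$$

The positive rationals $\kappa$ and $a$ are fixed below.

Let $K_1=(\alpha+4)q$. Call a rectangle *ready*, with width $w\in(0,1]$ and positions $T_i\in[1+w,2]$, if the following hold.

* The edges of $z_i$, $p_i$ and $c_0$ are $[T_i-w,T_i]$, $[0,T_i]$ and $[0,w]$. The edge of $c_1$ has lower end $0$ and upper end in $[w,qw]$.
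* The edge of each $\eta_{i,j}$ has its upper end in $[T_i+\alpha w,\,T_i+K_1w]$ and its lower end in $[-4T_i-K_1w,\,-4T_i-\alpha w]$.
* The edge of $h_j$ is $[-1,H_j]$. Here $H_j-H_{j+1}\ge\kappa w$ for $0\le j<q$, with $H_q=\kappa(\alpha w+2\sum_iT_i)$.

The root is the ready rectangle with $w=1$, $T_i=2$, $c_1\in[0,1]$, $\eta_{i,j}\in[-8-\alpha,2+\alpha]$ and $H_j=\kappa(\alpha+4N+q-j)$. Fix $\kappa$ so small that $H_0\le1/8$ and all $\kappa|m_j|\le1/8$ on the root. All rectangles below are contained in the root.

A *round* is a path that starts at a ready rectangle and consists of stages $j=0,\ldots,q-1$. All cuts of stage $j$ pass through one point $\hat x=(\hat h,\hat v)$, defined as follows. If $j\le q-2$, then $\hat p_i=T_i$, and $\hat z_i$ is the point of its current edge nearest to $T_i-\theta_jw$. If $j=q-1$, then $\hat p_i=\hat z_i=T_i'$, the current upper end of the edge of $z_i$. In both cases

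$$\hat c_j=\tau_jw,\quad\hat c_{j+1}=\tau_{j+1}w,\quad\hat\eta_{i,j}=\hat p_i+\alpha\tau_jw,\quad\hat\eta_{i,j+1}=-2\hat z_i-2\hat p_i-\alpha\tau_jw.\tag{4.4}$$

With $M_j=m_j(\hat v)$, put

$$\hat h_j=\kappa M_j,\qquad\hat h_{j+1}=-\tfrac12-\kappa M_j,\qquad\hat h_k=-1\ \text{ for all other }k.$$

Stage $j$ must obey three conditions.

**(P1)** It first cuts, in any order, the variable $c_{j+1}$, all $z_i$ and $p_i$ whose coordinates are interior to their edges, and any selection of the η-variables whose coordinates are interior. In the last two stages it cuts all η-variables.

**(P2)** It ends by cutting $h_j$.

**(P3)** After a cut of some $z_i$, the path may enter either child. After any other cut, it enters the child whose new edge contains $0$.

**Lemma 4.2.** *For sufficiently small $a$, depending only on $R$, $N$ and $\kappa$, the following hold.*

*(i) A round cuts each $z_i$ exactly $R$ times and ends at a ready rectangle of width $w/q$.*

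*(ii) At each rectangle cut in stage $j$, the point $\hat x$ is the unique solution of (2.1). The prescribed cuts are admissible. There are at most $3N+3$ admissible indices, and the admissible $h$-variables are $h_j$ and $h_{j+1}$.*

*(iii) The bounds of these rectangles are nonnegative, whereas $f^*\le-1/16$.*

*Proof.* (i) Just before the fractions with denominator $2^k$ are used, the edge of $z_i$ is a dyadic subinterval of $[T_i-w,T_i]$ of length $2^{1-k}w$. Exactly one of these fractions gives an interior point, namely the midpoint. So there are $R$ cuts, and the final edge is $[T_i'-w/q,T_i']$. The last stage leaves $p_i$ with the edge $[0,T_i']$.

Throughout stage $j$ the upper end of $c_j$ is $\tau_jw$. The stage lowers that of $c_{j+1}$ to $\tau_{j+1}w$. The final upper ends of $c_0$ and $c_1$ are thus $w/q$ and $\tau_{q-1}w$, as required.

From one stage to the next, $\hat p_i$ does not increase, $\hat z_i$ changes by at most $w$, and $\alpha\tau_jw$ falls by $(N+3)w$. Hence the positive η-values in (4.4) decrease strictly and lie in $[T_i'+\alpha w/q,\ T_i+\alpha w]$. The negative ones increase strictly and lie in $[-4T_i-\alpha w,\ -4T_i'-\alpha w/q]$. All of them therefore lie in the current edges, and they are interior when $j\ge1$. The last two stages renew both ends of every η-edge. Since $0\le T_i-T_i'\le w$, the new ends satisfy the conditions for a ready rectangle.

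Next,
$$\alpha\tau_jw+2\sum_i\hat p_i-Nw\le M_j\le\alpha\tau_jw+2\sum_i\hat p_i.$$
Put $M_q=\alpha w/q+2\sum_iT_i'$. Then $M_j-M_{j+1}\ge3w$ and $\kappa M_0\le H_q$. So the positive sequence

$$H_0,\ \ldots,\ H_{q-1},\ \kappa M_0,\ \ldots,\ \kappa M_q\tag{4.5}$$

decreases in steps of at least $\kappa w$. Stage $j$ replaces $H_j$ by $\kappa M_j$, so the final rectangle is ready.

(ii) By the proof of (i), $\hat x$ lies in the current rectangle. It satisfies (4.1). It also satisfies (4.2), because $\hat h_k\le-1/2<\kappa m_k(\hat v)$ for $k\ne j$.

Let $B$ be the set of $v$ in the current rectangle that satisfy (4.1). We claim that $\hat v$ is the unique maximizer of $m_j$ on $B$. Keep only the equations (4.1), the bound $c_j\le\tau_jw$, the edges of the $z_i$ and, if $j\le q-2$, the bounds $p_i\le T_i$. At a maximizer over this larger set, the absolute values containing $c_{j+1}$ and $\eta_{i,j}$ vanish. What remains of $m_j$ is $\alpha c_j+\sum_i\varphi_j$, which increases strictly in $c_j$ because $\alpha>Nq$. If $j\le q-2$, it also increases strictly in each $p_i$, and $z_i$ must then be nearest to $T_i-\theta_jw$. If $j=q-1$, maximality forces $p_i=z_i=T_i'$. This proves the claim.

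Since $m_j$ is piecewise linear, its directional derivative at $\hat v$ is negative in every nonzero direction of the tangent cone of $B$. Only finitely many such cones and derivative functions can occur. Concavity thus gives a constant $\gamma>0$, depending only on $R$ and $N$, with

$$M_j-m_j(v)\ge\gamma\|v-\hat v\|_1\qquad(v\in B).\tag{4.6}$$

Consider now the secant slopes of the terms in the square brackets of (4.3). Constants in $O(\cdot)$ depend only on $R$ and $N$. The slopes for $c_0,c_1$ are $O(w)$. Those for $z_i$ and $p_i$ are $2T_i+O(w)$ and $T_i+O(w)$. An η-edge $[l',u']$ in block $i$ has $u'=T_i+O(w)$, $l'=-4T_i+O(w)$ and $l'<0<1\le u'$. Its slope is therefore
$$\frac{5u'^2}{u'-l'}=T_i+O(w).$$
The leading terms in block $i$ add up to $T_i(2z_i+p_i+\eta_{i,0}+\eta_{i,1})$, which vanishes by (4.1). Hence the part of $g$ that depends on $v$ differs between $\hat v$ and any $v\in B$ by at most $aK_2w\|v-\hat v\|_1$, where $K_2$ depends only on $R$ and $N$.

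Let $U_k$ be the current upper end of $h_k$. It is also the slope of the secant of $h_k(h_k+1)$. In cyclic order starting from $U_j$, these numbers are consecutive terms of (4.5). For feasible $x$, the equation in (4.2) gives

$$g(\hat x)-g(x)\ge(U_j-U_{j+1})(\kappa M_j-h_j)+\sum_{k\ne j,j+1}(U_{j+1}-U_k)(h_k+1)-aK_2w\|v-\hat v\|_1.$$

By (4.2), (4.5) and (4.6), the right side is at least

$$(\kappa^2\gamma-aK_2)\,w\|v-\hat v\|_1+\kappa w\big(\kappa m_j(v)-h_j\big)+\kappa w\sum_{k\ne j,j+1}(h_k+1).$$

If $aK_2<\kappa^2\gamma$, this is positive unless $x=\hat x$.

No term of (4.3) is affine on any edge that occurs, so the admissible coordinates are exactly the interior ones. They are $h_j$, $h_{j+1}$, possibly $c_{j+1}$, and at most three in each block, because $p_i$ or $z_i$ is at its upper end.

(iii) The secant of $h_k(h_k+1)$ is $U_k(h_k+1)\ge0$. The other terms of $f$ are nonnegative, and so are their secants.

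At a feasible point the numbers $h_k+1$ lie in $[0,9/8]$ and sum to $3/2$. Hence
$$\sum_kh_k(h_k+1)\le(9/8)^2+(3/8)^2-3/2=-3/32.$$
For small $a$, the rest of (4.3) is at most $1/32$ on the root. ∎

**Theorem 4.3.** *The following hold for suitable problems (SCP) with rational data and continuously differentiable, piecewise quadratic $f_i$, and for all $0\le\epsilon<1/16$.*

*(i) For each $\lambda<1/2$ there are a problem and an index rule whose λ-mixture makes Algorithm 1 run forever with positive probability.*

*(ii) For each $\zeta\in(0,1)$ there is a problem on which the uniform rule makes Algorithm 1 run forever with probability at least $1-\zeta$.*

*Proof.* Use (4.1)–(4.3). By Lemma 4.2(iii), no rectangle on a round can be deleted. For a ready rectangle, let $Z$ be the number of its descendants in the random full tree that are reached by one complete round. These descendants are ready, and their subtrees are conditionally independent.

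Suppose that for some $\zeta\in(0,1)$

$$\mathbb E\,\zeta^Z\le\zeta\tag{4.7}$$

at every ready rectangle that can be reached in this way. By induction on $k$, the probability that no path completes $k$ successive rounds is at most $\zeta$. The algorithm then runs forever with probability at least $1-\zeta$. So it suffices to prove (4.7).

(i) Let the index rule make the compulsory cuts of (P1) in a fixed order and then the cut of (P2). Elsewhere it may be arbitrary. From a ready rectangle this rule generates $2^{RN}$ rounds.

In one round each block has $R$ cuts of $z_i$, at most one cut of $p_i$, and four cuts of η-variables. There are also $2q$ cuts of $c$- and $h$-variables. A round certainly occurs under the mixture if none of its coins selects the ω-rule. Let $Z'\le Z$ count these rounds. Then

$$\mathbb EZ'\ge2^{RN}(1-\lambda)^{N(R+5)+2q}=(1-\lambda)^{2q}\Big[\big(2(1-\lambda)\big)^R(1-\lambda)^5\Big]^N.$$

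Since $2(1-\lambda)>1$, we can choose $R$ so that the bracket exceeds $1$, and then $N$ so that $\mathbb EZ'\ge2$. As $Z'\le q^N$,
$$\mathbb E\,\zeta^{Z}\le\mathbb E\,\zeta^{Z'}\le1-2(1-\zeta)+q^{2N}(1-\zeta)^2.$$
This gives (4.7) for $\zeta=1-q^{-2N}$.

(ii) Take $R=2$, so that $q=4$. Within a stage $\hat x$ stays fixed, and each cut removes just its own index from the admissible set. Along a path, the indices are therefore drawn without replacement. The stage is completed correctly if $h_j$ and $h_{j+1}$ come last, in this order, which has probability at least $(3N+3)^{-2}$. So from any rectangle within a round, that round is completed along some path with probability at least $\pi_N=(3N+3)^{-8}$.

At the start of stage $0$ all $N$ variables $z_i$ are admissible. Let $k=\lfloor\sqrt N\rfloor$. For each of the $2^k$ binary words of length $k$, follow the path that obeys (P3) and uses the word to select children at successive cuts of $z$-variables. Call the word *successful* if $k$ such cuts occur before $h_0$ or $h_1$ is drawn.

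A word fails with probability at most $2k/N$. By Markov's inequality, at least $2^{k-1}$ words succeed with probability at least $1-4k/N$. Successful words lead to disjoint subtrees, each of which independently completes the round with probability at least $\pi_N$.

As $N\to\infty$ we have $k/N\to0$ and $2^{k-1}\pi_N\to\infty$. Hence $\mathbb P(Z\le1)\to0$, uniformly over ready rectangles. For large $N$,
$$\mathbb E\,\zeta^Z\le\mathbb P(Z\le1)+\zeta^2\le\zeta,$$
which is (4.7). ∎

## 5. Conclusion

When cuts pass through the solution of the linear relaxation, convergence depends on the index. It is not enough to select the largest distance, to cut all variables in turn, or to draw the variable uniformly. Independent random calls of the ω-rule protect every other rule exactly when their probability is at least one half. For rational equations of rank at least three, the index can be left completely free exactly when the constraint matrix is regular.

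Our examples rely on exactly balanced slopes, so they do not contradict the favorable experiments in [13]. We have not determined whether failure can persist under all small perturbations of the data, or under range reduction at every node. We also leave open which nonregular matrices of rank two satisfy (e) and (f) of Theorem 3.3.
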